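# Why Does Collective Uprating Work? An Elementary Proof of the Welfare Guarantee for Low-Rank Recommenders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of a recommender system can coordinate to promote content that the system would otherwise ignore. Fedorova, Kitch, and Podimata model this behavior against a learner that truncates the singular value decomposition (SVD) of the ratings matrix. Their main theorem gives conditions under which uprating a niche item delivers it to its audience without harming anyone. We give a short, self-contained proof with the same hypotheses, constants, and conclusions. The original argument uses an eigenvalue perturbation theorem, two applications of interlacing, and a rank count. We replace all of these by the expansion of one squared norm, using only the existence of the SVD and the Cauchy–Schwarz inequality. The same expansion also gives the exact amount of uprating at which the learner fully retains the promoted item together with the popular ones.

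## 1 Introduction

A platform that compresses its ratings data may lose the tastes of small groups. Other users can respond by engaging with the neglected content until the platform has to represent it. Fedorova, Kitch, and Podimata [3] formalize this response in a model with a majority and a minority who like disjoint sets of items. Under truthful reporting, their learner discards the minority's preferences. Their main theorem, *Improving Recommendations*, shows that a collective of majority users can restore a niche item by giving it a suitable common rating.

The difficulty is that uprating couples the niche item to the popular items, so the old singular vectors no longer describe the data. The proof in [3] handles this coupling with matrix perturbation theory. We ask two questions:

> **(Q1)** *A direct proof:* Does the full guarantee follow from the SVD alone?
>
> **(Q2)** *The exact threshold:* How much uprating does the learner require?

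### 1.1 Our Contributions

**Informal results: The proof.** We answer **Q1** affirmatively with a new proof of the theorem, stated here as Theorem 3.2. After uprating, the ratings matrix has two diagonal blocks, and the learner treats each separately. It suffices to show that every positive singular value of the first block exceeds the learner's cutoff. We do this by evaluating the block on the corresponding singular vector. That vector is a combination of the block's rows, so its restriction to the popular items is a combination of the majority's true rows. The required estimate then takes one calculation, Equation (6).

**What becomes simpler.** The proof in [3] first determines the learner's rank. If the majority block has rank $k$, it bounds the $(k+1)$-st singular value from below using a theorem of Chrétien and Darses [2] and interlacing. It then bounds the $(k+2)$-nd from above using a rank count and interlacing again. Our proof never needs the position of a singular value in the spectrum. It therefore uses no perturbation theorem, interlacing, min–max principle, or dimension count, and it does not reprove any of them.

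**Informal results: The threshold.** Section 4 answers **Q2** by completing the square in the same calculation. The proof of the main theorem does not depend on that section.

### 1.2 Related works

Our argument draws on two lines of work.

**Algorithmic collective action.** Hardt et al. [5] initiated the study of coordinated data modification against a learning algorithm, and Baumann and Mendler-Dünner [1] examine it empirically for playlist recommendation. The closest work is [3], which contains the only earlier proof of the theorem that we know. The model, Theorems 3.1 and 3.2, and Corollary 3.3 are due to its authors. We also reuse two steps of their argument: assembling an SVD from diagonal blocks, and reading the recommendations from the learned matrix.

**Appending a column to a matrix.** The numerical bound in Equation (6) is a known Weyl-type bound. Chrétien and Darses [2, Corollary 3.5] obtain it through characteristic polynomials, and note that it also follows from an inequality of Li and Li [6]. The shortest earlier route we know splits the Gram matrix into diagonal and off-diagonal blocks, computes the spectrum of the off-diagonal part, and applies Weyl's inequalities. Lotfi, Langou, and Meysami [7, Theorem 3.2] carry this out for full column rank. Using that route in [3] would still leave a perturbation theorem and the tracking of singular value indices.

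Estimating a block quadratic form by Cauchy–Schwarz is standard. Our contribution is to apply it to the singular vectors themselves, which handles rank deficiency and makes the other tools unnecessary. The calculation in Section 4 is an instance of the classical secular equation for bordered matrices; see Golub [4].

## 2 Model & Preliminaries

We recall the two facts about the SVD that we need, followed by the model of [3].

**Notation.** Vector norms are Euclidean unless marked otherwise. We write $\operatorname{row}(\mathbf X)$ for the span of the rows of $\mathbf X$, and $\sigma_j(\mathbf X)$ for its $j$-th largest singular value, taken to be zero beyond its rank. A block in $\operatorname{diag}(\mathbf X,\mathbf Y)$ may be rectangular or empty.

### 2.1 Background: The SVD

A real matrix of rank $r\geq1$ can be written as $\mathbf X=\sum_{j=1}^r s_j\mathbf u_j\mathbf v_j^\top$, with $s_1\geq\dots\geq s_r>0$ and orthonormal families $(\mathbf u_j)$ and $(\mathbf v_j)$. Each $\mathbf v_j=\mathbf X^\top\mathbf u_j/s_j$ is a combination of the rows, and each row is a combination of the $\mathbf v_j$. Thus **the $\mathbf v_j$ form an orthonormal basis of $\operatorname{row}(\mathbf X)$**. Expanding in this basis gives

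$$
\|\mathbf X\mathbf x\|\geq s_r\|\mathbf x\|\qquad\text{for all }\mathbf x\in\operatorname{row}(\mathbf X). \tag{1}
$$

### 2.2 The learner

There are $m$ users and $n$ items. The users have true preferences $\mathbf R^\star\in\mathbb R_{\geq0}^{m\times n}$ and report a matrix $\widetilde{\mathbf R}$.

**Definition 1 ($\alpha$-loss tolerant learner).** The learned matrix $\widehat{\mathbf R}$ is the sum of the first $k^\star$ terms of an SVD of $\widetilde{\mathbf R}$, where $k^\star$ is the least $k\geq1$ with $\sigma_{k+1}(\widetilde{\mathbf R})\leq\alpha$.

Provided some singular value exceeds $\alpha$, the learner keeps exactly the terms with $s_j>\alpha$. The choice of SVD does not matter: the result is $\widetilde{\mathbf R}$ times the orthogonal projection onto the eigenspaces of $\widetilde{\mathbf R}^\top\widetilde{\mathbf R}$ with eigenvalues above $\alpha^2$.

User $u$ receives an item $\operatorname{top}(u)$ that maximizes $\hat r_{u,i}$. Ties go to an item of greatest *popularity*, meaning the $\ell_1$ norm of its column in $\widehat{\mathbf R}$. Remaining ties are broken at random, and our statements hold for every outcome. Social welfare is

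$$
\operatorname{SW}(\widetilde{\mathbf R},\alpha)=\sum_{u\in[m]}r^\star_{u,\operatorname{top}(u)}.
$$

A *favorite* item of $u$ is one that maximizes her true rating $r^\star_{u,i}$.

### 2.3 The users

The protocol does not depend on the order of users or items, so we list them in whichever order is convenient.

**Definition 2 (Majority-minority matrix).** A majority-minority matrix is a nonnegative matrix $\mathbf R^\star=\operatorname{diag}(\mathbf A,\mathbf R^\star_{\mathrm{MIN}})$ with no zero row. The rows of the two blocks correspond to the majority users $\mathcal U_{\mathrm{MAJ}}$ and the minority users $\mathcal U_{\mathrm{MIN}}$. The $\bar n$ columns of $\mathbf A$ correspond to the popular items.

Throughout, $\sigma$ is the smallest **positive** singular value of $\mathbf A$. In the notation of [3], $\sigma=\sigma_{k_{\mathrm{MAJ}}}(\mathbf R^\star_{\mathrm{MAJ}})$. We do not assume that $\mathbf A$ has full rank.

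## 3 Why does uprating succeed?

We first describe the outcome of truthful reporting and then state the guarantee for a collective. Both results come from identifying a block that the learner keeps in full.

### 3.1 The truthful baseline

**Theorem 3.1 (Truthful reporting [3]).** *Let $\mathbf R^\star$ be a majority-minority matrix with $\sigma_1(\mathbf R^\star_{\mathrm{MIN}})<\alpha<\sigma$. If $\widetilde{\mathbf R}=\mathbf R^\star$, then each majority user receives a favorite item, and each minority user receives an item she values at zero.*

The cutoff separates the positive singular values of the two blocks, so only the majority block survives. The proof is in Appendix A.1.

### 3.2 The guarantee for a collective

**Definition 3 (Picky item).** A minority item $i^\star$ is *picky* if every user who rates it positively rates all other items zero. We denote this group of users by $\mathcal U_{i^\star}$, and the vector of their ratings of $i^\star$ by $\mathbf p$.

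List the picky item and its users immediately after the majority. Then $i^\star=\bar n+1$ and $\mathbf R^\star_{\mathrm{MIN}}=\operatorname{diag}(\mathbf p,\mathbf B)$, where $\mathbf B$ holds the remaining minority ratings.

In a *collective uprating*, the members of a nonempty set $\mathcal U_{\mathrm{COLL}}\subseteq\mathcal U_{\mathrm{MAJ}}$ report $\eta>0$ for item $i^\star$. All other reports are truthful. If $\mathbf e$ is the indicator vector of the collective within the majority, then

$$
\widetilde{\mathbf R}=\operatorname{diag}(\mathbf M,\mathbf B),
\qquad
\mathbf M=\begin{pmatrix}\mathbf A&\eta\mathbf e\\ \mathbf 0&\mathbf p\end{pmatrix}. \tag{2}
$$

The vector $\mathbf a=\mathbf A^\top\mathbf e$ lists the collective's total rating of each popular item. Set

$$
\mathrm{AV}=\max_{i\in[\bar n]}a_i,
\qquad
c=\eta^2|\mathcal U_{\mathrm{COLL}}|+\|\mathbf p\|^2,
\qquad
\kappa=\min_{u\in\mathcal U_{\mathrm{MAJ}}}\max_{i\in[n]}r^\star_{u,i}.
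$$

**Theorem 3.2 (Improving Recommendations [3]).** *Let $\mathbf R^\star$ be a majority-minority matrix with picky item $i^\star=\bar n+1$. Suppose a collective uprates $i^\star$ to a value $0<\eta<\kappa$, and*

$$
\sigma_1(\mathbf R^\star_{\mathrm{MIN}})<\alpha<\sqrt{\min\{\sigma^2,c\}-\eta\sqrt{\bar n}\,\mathrm{AV}}. \tag{3}
$$

*Then every user in $\mathcal U_{\mathrm{MAJ}}\cup\mathcal U_{i^\star}$ receives a favorite item, and every other user receives an item in $[\bar n+1]$. Consequently,*

$$
\operatorname{SW}(\widetilde{\mathbf R},\alpha)=\sum_{u\in\mathcal U_{\mathrm{MAJ}}\cup\,\mathcal U_{i^\star}}\max_{i\in[n]}r^\star_{u,i}. \tag{4}
$$

Condition (3) says exactly that $\alpha$ lies in the $(\eta,\mathcal U_{\mathrm{COLL}})$-sufficient singular value gap of [3].

To see where this condition comes from, expand $\|\mathbf M\mathbf v\|^2$ at a unit singular vector $\mathbf v\in\operatorname{row}(\mathbf M)$. The popular coordinates carry weight at least $\sigma^2$, the picky coordinate carries weight $c$, and the cross term costs at most $\eta\sqrt{\bar n}\,\mathrm{AV}$. The learner therefore keeps all of $\mathbf M$. Appendix A.2 gives the complete proof.

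Condition (3) also implies the hypothesis of Theorem 3.1. Comparing the two outcomes shows that every picky user strictly gains and nobody loses. The top-$k$ version of the theorem follows from the same learned matrix, as we verify in Appendix A.3.

**Corollary 3.3 (Top-$k$ recommendation [3]).** *Suppose the learner recommends a set of $k\leq\operatorname{rank}(\mathbf A)$ items with greatest total learned rating, breaking ties by total popularity. Assume (3), and assume that $\eta$ is below every majority user's $k$-th largest true rating. Then each user in $\mathcal U_{\mathrm{MAJ}}\cup\mathcal U_{i^\star}$ receives a $k$-set of greatest true value, and each other user receives a subset of $[\bar n+1]$.*

## 4 How much uprating is enough?

Keeping the cross term exact gives a necessary and sufficient condition for the learner to retain $\mathbf M$. Write an SVD of the majority block as $\mathbf A=\sum_j s_j\mathbf u_j\mathbf v_j^\top$. For $0<\alpha<\sigma$, define

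$$
Q=|\mathcal U_{\mathrm{COLL}}|-\sum_j\frac{(\mathbf a^\top\mathbf v_j)^2}{s_j^2-\alpha^2}.
$$

This quantity does not depend on $\eta$.

**Proposition 4.1 (Exact retention threshold).** *In the setting of (2), suppose $\mathcal U_{i^\star}\neq\emptyset$ and $\sigma_1(\mathbf R^\star_{\mathrm{MIN}})<\alpha<\sigma$. Then $\widehat{\mathbf R}=\operatorname{diag}(\mathbf M,\mathbf 0)$ if and only if*

$$
\eta^2Q>\alpha^2-\|\mathbf p\|^2. \tag{5}
$$

*If (5) holds and $\eta<\kappa$, all conclusions of Theorem 3.2 follow.*

The proof is in Appendix B. For an example, take 100 majority users who rate a single popular item 1, and one picky user who rates her item 1. With $\alpha=2$ and a collective of size 12, we have $Q=12-144/96=21/2$. Every $\eta\in(\sqrt{2/7},1)$ therefore succeeds. Condition (3) covers none of these values, because $12\eta^2+1-12\eta<1$ for $0<\eta<1$.

## 5 Discussion

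The welfare guarantee of [3] follows from the block structure of the reports and one quadratic estimate.

**Assumptions and limitations.** Like the theorem it proves, our argument assumes disjoint preferences and a picky target. We do not treat the separate results for overlapping preferences in [3, Appendix H]. Proposition 4.1 characterizes exact retention of $\mathbf M$; we do not claim that exact retention is necessary for a welfare gain.

**Future work.** Below the threshold (5), the learner loses part of $\mathbf M$ but may still place the correct item first. It would be useful to characterize when this happens.

## References

[1] J. Baumann and C. Mendler-Dünner. Algorithmic collective action in recommender systems: Promoting songs by reordering playlists. *NeurIPS*, 2024.

[2] S. Chrétien and S. Darses. Perturbation bounds on the extremal singular values of a matrix after appending a column. arXiv:1406.5441, 2014.

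[3] E. Fedorova, M. Kitch, and C. Podimata. Can users fix algorithms? A game-theoretic analysis of collective content amplification in recommender systems. arXiv:2506.04525, 2025; version of February 2026.

[4] G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 15:318–334, 1973.

[5] M. Hardt, E. Mazumdar, C. Mendler-Dünner, and T. Zrnic. Algorithmic collective action in machine learning. *ICML*, 2023.

[6] C.-K. Li and R.-C. Li. A note on eigenvalues of perturbed Hermitian matrices. *Linear Algebra and its Applications*, 395:183–190, 2005.

[7] A. Lotfi, J. Langou, and M. Meysami. Probabilistic analysis of least squares, orthogonal projection, and QR factorization algorithms subject to Gaussian noise. arXiv:2409.18905, 2024; version of June 2026.

# Supplementary Material

## A Supplementary material for Section 3

We begin with an observation used in both theorems.

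**Lemma A.1 (Blockwise truncation).** *Let $\widetilde{\mathbf R}=\operatorname{diag}(\mathbf X,\mathbf Y)$ with $\mathbf X\neq\mathbf 0$. Suppose every positive singular value of $\mathbf X$ exceeds $\alpha$, and no singular value of $\mathbf Y$ does. Then $\widehat{\mathbf R}=\operatorname{diag}(\mathbf X,\mathbf 0)$, and every user of the second block receives an item of the first.*

*Proof.* Take SVDs of the two blocks and pad their singular vectors with zeros. Together these form an SVD of $\widetilde{\mathbf R}$, whose terms above $\alpha$ are exactly those from $\mathbf X$. A user of the second block then has a zero learned row, so she receives a most popular item. Its column is nonzero and therefore belongs to the first block. ∎

### A.1 Proof of Theorem 3.1

Apply Lemma A.1 with $\mathbf X=\mathbf A$ and $\mathbf Y=\mathbf R^\star_{\mathrm{MIN}}$. Majority users have their true rows learned exactly. Minority users receive items in $[\bar n]$, which they value at zero. ∎

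### A.2 Proof of Theorem 3.2

**The learned matrix.** Let $s>0$ be any singular value of $\mathbf M$, with unit right singular vector $(\mathbf x,t)\in\mathbb R^{\bar n}\times\mathbb R$. This vector is a combination of the rows of $\mathbf M$. By (2), $\mathbf x$ is then a combination of the rows of $\mathbf A$, so (1) gives $\|\mathbf A\mathbf x\|\geq\sigma\|\mathbf x\|$.

The $\bar n$ entries of $\mathbf a$ lie in $[0,\mathrm{AV}]$, so $\|\mathbf a\|\leq\sqrt{\bar n}\,\mathrm{AV}$. Using Cauchy–Schwarz, then $2|t|\|\mathbf x\|\leq\|\mathbf x\|^2+t^2=1$, and finally (3), we obtain

$$
\begin{aligned}
s^2&=\|\mathbf A\mathbf x+t\eta\mathbf e\|^2+t^2\|\mathbf p\|^2\\
&=\|\mathbf A\mathbf x\|^2+ct^2+2t\eta\,\mathbf a^\top\mathbf x\\
&\geq\sigma^2\|\mathbf x\|^2+ct^2-2|t|\|\mathbf x\|\,\eta\|\mathbf a\|\\
&\geq\min\{\sigma^2,c\}-\eta\sqrt{\bar n}\,\mathrm{AV}\;>\;\alpha^2.
\end{aligned} \tag{6}
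$$

Since $\mathbf B$ is a diagonal block of $\mathbf R^\star_{\mathrm{MIN}}$, its singular values are at most $\sigma_1(\mathbf R^\star_{\mathrm{MIN}})<\alpha$. Lemma A.1 now gives $\widehat{\mathbf R}=\operatorname{diag}(\mathbf M,\mathbf 0)$.

**The recommendations.** A picky user's learned row equals her true row. A majority user's learned row differs from her true row at most by changing one zero to $\eta$, and $\eta<\kappa$ is below her maximum rating. Both kinds of user therefore receive a favorite item. By Lemma A.1, every other user receives an item in $[\bar n+1]$, which she values at zero. Summing over users gives (4). ∎

### A.3 Proof of Corollary 3.3

As in Appendix A.2, condition (3) gives $\widehat{\mathbf R}=\operatorname{diag}(\mathbf M,\mathbf 0)$, so picky users' rows are learned exactly.

Each majority user has $k$ popular items rated above $\eta$. Thus no optimal $k$-set contains $i^\star$, under either her true row or her learned row. The two rows agree elsewhere, so their optimal sets coincide.

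All other users have zero learned rows and receive a most popular $k$-set. The matrix $\widehat{\mathbf R}$ has at least $\operatorname{rank}(\mathbf A)\geq k$ nonzero columns, all in $[\bar n+1]$, so such a set lies in $[\bar n+1]$. ∎

## B Supplementary material for Section 4

### B.1 Proof of Proposition 4.1

Put $d_j=s_j^2-\alpha^2>0$, $b_j=\mathbf a^\top\mathbf v_j$, and $\gamma=\eta^2Q+\|\mathbf p\|^2-\alpha^2$. Condition (5) says that $\gamma>0$. For $\mathbf z=(\sum_j x_j\mathbf v_j,\,t)\in\operatorname{row}(\mathbf A)\times\mathbb R$, expanding as in (6) and completing the square gives

$$
\|\mathbf M\mathbf z\|^2-\alpha^2\|\mathbf z\|^2
=\sum_j d_j\left(x_j+\frac{t\eta b_j}{d_j}\right)^2+\gamma t^2. \tag{7}
$$

Suppose $\gamma>0$. Then (7) is positive for every such $\mathbf z\neq\mathbf 0$. These vectors include all right singular vectors of $\mathbf M$ with positive singular value, so those singular values exceed $\alpha$. Lemma A.1 gives $\widehat{\mathbf R}=\operatorname{diag}(\mathbf M,\mathbf 0)$. If also $\eta<\kappa$, the last paragraph of Appendix A.2 applies unchanged.

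Conversely, suppose $\widehat{\mathbf R}=\operatorname{diag}(\mathbf M,\mathbf 0)$. Since $\sigma_1(\widetilde{\mathbf R})\geq\|\mathbf A\mathbf v_1\|>\alpha$, the learner keeps only singular values above $\alpha$. By (1), the left side of (7) is therefore positive for every nonzero $\mathbf z\in\operatorname{row}(\mathbf M)$. Because $\mathbf p\neq\mathbf 0$, this row space contains $(\mathbf 0,1)$, and so it equals $\operatorname{row}(\mathbf A)\times\mathbb R$. Choosing $t=1$ and $x_j=-\eta b_j/d_j$ in (7) gives $\gamma>0$. ∎
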